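\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{\Alph{alemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\bayes}{\underline{L}}

\title{Copycat Generative Trees on Arbitrary Densities:\\ Tempered Overfitting and Universal Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Copycat training grows a generative tree by greedy splits. Its known guarantees concern the training sample and need a weak hypothesis assumption, which can already fail at the root. We determine how it generalises on continuous features, assuming only that the data has a density. For every fixed minimal leaf size $k$, the leaves shrink in all directions, although the splits are neither randomised nor forced to be balanced. The total variation distance to the data distribution is then asymptotically of exact order $1/\sqrt{k}$. Even with one example per leaf, the tree does not memorise: an event becomes negligible for the generator if and only if it becomes negligible for the data distribution. Choosing $k$ by validation, or growing the tree on a subsample and fitting its probabilities on the full sample, is consistent for every density. No prescribed schedule $k\gg\log m$, where $m$ is the sample size, has this property. The results cover Matusita's, log and square losses, maximum likelihood splits and density estimation trees.
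\end{abstract}

\section{Introduction}

Generative trees (GTs) were introduced by \citet{ng22} to bring the induction of decision trees to the generation of tabular data. In their \emph{copycat} training, the generator reproduces each greedy split of the discriminator, and convergence follows from the boosting analysis of \citet{km99}. They leave generalisation as an open problem, as does their later work on forests \citep{ng24}. They also report that trees of maximal size show little sign of overfitting, and suspect that forbidding empty leaves is the reason. The boosting analysis cannot settle either point, since it needs a split with an edge at every node. Under the density $1+(x_1-\frac12)(x_2-\frac12)$, both marginals are uniform and no split of the root has any edge.

The difficulty is to show that a greedy tree ends up with small leaves. The general theory of data-driven histograms takes this as a hypothesis \citep{ln96}, and the consistency argument for density estimation trees rests on it \citep{rg11}. For adversarial random forests, \citet{wbkw23} require balanced splits, a random choice of features, honesty and a smooth density bounded away from zero. Published results on greedy regression trees restrict the target, by additivity \citep{sbv15,kt24} or by sufficient impurity decrease \citep{cvfl22}. Without a signal, greedy splits tend to cut thin slices off the ends of a node \citep{bfos84}, with damaging effects on pointwise accuracy \citep{ckt22,xct26}. We analyse the greedy algorithm with none of these devices or restrictions, and make three contributions.

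\textbf{On leaves}, we prove that for every density and every fixed minimal leaf size $k$, the diameter of the leaf of a fresh observation tends to zero. The fluctuations of the sample do the work of the weak hypothesis assumption.

\textbf{On overfitting}, we show that the total variation error is asymptotically between $c/\sqrt{k}$ and $C\sqrt{\log(2d)/k}$ in dimension $d$, with $C$ an absolute constant. It stays bounded away from one even for $k=1$, and the generator neither copies its training sample nor drops a part of the distribution. Overfitting is thus \emph{tempered} in the sense of \citet{m22}. The result plays for fully grown GTs the role that the bound of \citet{ch67} plays for the nearest neighbour rule.

\textbf{On algorithms}, we obtain two simple ways of running copycat training that are consistent for every density. We also show that the classical way, a leaf size prescribed to grow faster than $\log m$, fails on some continuous density.

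All proofs are in an Appendix.

\section{Basic definitions}

The domain is $\mathcal{X}=(0,1]^d$, with $d$ fixed. Real observations follow a distribution $\PP$ with an arbitrary density $f$, which may vanish, be unbounded or be nowhere continuous. The training sample has $m$ independent examples and empirical measure $\PP_m$. Almost surely, no two examples agree on any feature. $\TV$ is the total variation distance, that is, half the $L_1$ distance between densities.

A \emph{box} is a product $A=A_1\times\dots\times A_d$ of intervals $(\alpha,\beta]$. We write $|A|$ for its volume, $w_i(A)$ for the length of $A_i$, $A_{-i}$ for the product of its other sides, and $N(A)$ for the number of examples it contains. A \emph{slab} of $A$ is the part of $A$ on one side of an axis-parallel hyperplane.

\begin{remark}
Total variation is unchanged when each feature goes through a fixed smooth increasing bijection from $\mathbb{R}$ to $(0,1)$. After this preprocessing, our bounds apply to every density on $\mathbb{R}^d$.
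\end{remark}

\section{Models}

\paragraph{Architecture} A \emph{tree} has root $\mathcal{X}$, and each internal node is a box split into two slabs, its children. A GT \citep{ng22} attaches a Bernoulli probability to each split. It generates an observation by descending at random to a leaf $\lambda$ and sampling uniformly in $\lambda$.

\paragraph{Copycat probabilities} Copycat training goes from a node $A$ to its child $S$ with probability $N(S)/N(A)$. The generator therefore has density $g=\PP_m(\lambda)/|\lambda|$ on leaf $\lambda$.

\section{Loss functions involved}

Consider a split whose left child gets a fraction $a$ of the node's examples and a fraction $b$ of its volume. The current generator is uniform on the node, so $b$ is also the fraction of fake observations going left. A \emph{criterion} is a measurable score $\sigma(a,b)$. Let
\[
\He(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2,\qquad \chi^2(a,b)=\frac{(a-b)^2}{b(1-b)}.
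\]

\begin{definition}
A criterion is \textbf{standard} if there is $\kappa\ge1$ such that $\He/\kappa\le\sigma\le\kappa\chi^2$ on $(0,1)^2$.
\end{definition}

In copycat training, the discriminator has a prior $\pi\in(0,1)$ and a proper loss with concave Bayes risk $\bayes$. It maximises the information of the split,
\[
\sigma_{\bayes}(a,b)=\bayes(\pi)-q\,\bayes\Big(\frac{\pi a}{q}\Big)-(1-q)\,\bayes\Big(\frac{\pi(1-a)}{1-q}\Big),\qquad q=\pi a+(1-\pi)b.
\]

\begin{lemma}\label{lem:crit}
If $\bayes$ is bounded and twice differentiable at $\pi$ with $\bayes''(\pi)<0$, then $\sigma_{\bayes}$ is standard.
\end{lemma}

This covers the log and square losses, and Matusita's loss, used in the experiments of \citet{ng22}. Since $\He\le\mathrm{KL}\le\chi^2$, the maximum likelihood criterion is standard too. So is $\chi^2$ itself, which is the criterion of \citet{rg11}.

\section{Training $G$ and generalisation}

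Fix a standard criterion. As in CART, candidate thresholds are the midpoints between consecutive values of a feature among the examples of the node.

\begin{definition}
\textbf{Copycat training with leaf size $k$} splits every node that has at least $2k$ examples. Among the candidates that leave at least $k$ examples on each side, it picks one maximising $\sigma$, with ties broken by feature index and then by threshold. $\G_{m,k}$ is the distribution of the resulting GT.
\end{definition}

For $k=1$, the only constraint is that no Bernoulli probability equals $0$ or $1$. This is the maximal tree of \citet{ng22}, without their cap on the number of nodes.

\subsection{The leaves shrink}

\begin{theorem}\label{th:shrink}
Let $f$ be any density, let $k\ge1$ be fixed, and let $\X\sim\PP$ be independent of the sample. As $m\to\infty$, the diameter of the leaf containing $\X$ tends to $0$ in probability.
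\end{theorem}

The proof has three steps. First, thin end cuts carry little mass. The faces of a node cannot advance far by thin cuts alone, because they meet places where a thicker cut scores better. The path of $\X$ therefore visits nodes of many different sizes. Second, at most of these sizes the path meets a node whose \emph{best} split has a bounded $\chi^2$ statistic. Both steps use an empirical analogue of the slow points of Brownian motion \citep{k74}. Third, at each such node, a feature that is still wide has a chance of winning through its own fluctuations. We prove this by comparison with a tree that is blind to these fluctuations. Couplings with a simpler tree were used by \citet{tkb24} to prove lower bounds on binary features.

\subsection{Overfitting is tempered}

\begin{theorem}\label{th:temper}
There are absolute constants $C,c_0>0$ with the following property. For every density $f$ there is $c=c(f,d,\kappa)>0$ such that, for every $k\ge1$,
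\begin{align*}
\frac{c}{\sqrt k}\ \le\ \liminf_{m\to\infty}\E\,\TV(\PP,\G_{m,k})
&\ \le\ \limsup_{m\to\infty}\E\,\TV(\PP,\G_{m,k})\\
&\ \le\ \min\Big\{C\sqrt{\frac{\log(2d)}{k}},\ 1-\frac{c_0}{d\log(2d)}\Big\}.
\end{align*}
Furthermore, for any sets $F_m\subseteq\mathcal{X}$, which may depend on the sample,
\begin{equation}\label{eq:contig}
\G_{m,k}(F_m)\to0\text{ in probability}\iff \PP(F_m)\to0\text{ in probability}.
\end{equation}
\end{theorem}

\begin{remark}
Let $F_m$ be the set of points within distance $o(m^{-1/d})$ of a training example. Its volume vanishes, so by \eqref{eq:contig} the probability of generating such a near copy vanishes, even when $k=1$. The other implication says that the generator does not neglect any set of substantial real mass. Its proof uses that no leaf is empty, which supports the explanation suggested by \citet{ng22}.
\end{remark}

\subsection{Consistent training of the generator}

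\begin{theorem}\label{th:cons}
Each of the following generators $\G$ satisfies $\E\,\TV(\PP,\G)\to0$ for every density.
\begin{itemize}
\item[(i)] Grow the tree with a fixed leaf size on $s_m$ examples chosen independently of the data, where $s_m\to\infty$ and $s_m/m\to0$. Then compute its Bernoulli probabilities from all $m$ examples. The same holds for the uniform mixture of any number of such trees.
\item[(ii)] Train $\G_{m,k}$ for each power of two $k\le m$. Select one by the minimum distance rule of \citet[Chapter 6]{dl01} on $m$ further examples.
\end{itemize}
\end{theorem}

Theorem \ref{th:temper} suggests simply letting $k$ grow with $m$. The condition $k/\log m\to\infty$ is the usual one for tree estimators \citep{bfos84}, but here the order of the two limits matters.

\begin{theorem}\label{th:fail}
Let $d=3$ and let $k_m\le m$ be any sequence with $k_m/\log m\to\infty$. There is a continuous positive density on $[0,1]^3$ for which $\limsup_m\E\,\TV(\PP,\G_{m,k_m})>0$.
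\end{theorem}

In the construction, one rough feature attracts the splits until the leaves are reached. It is in the spirit of the classification counterexample of \citet{bdl08}.

\section{Discussion and Conclusion}

On continuous features, copycat training generalises without a weak hypothesis assumption, and stopping at $k$ examples per leaf costs an error of order $1/\sqrt k$. Our results are asymptotic and $d$ is fixed. No estimator has a rate of convergence over all densities, so rates require restrictions on $f$. We have not treated nominal features or missing values. Two further questions remain open: whether the error in Theorem \ref{th:temper} has a limit independent of $f$, and whether averaging fully grown trees removes this error when their probabilities are not refitted.

\begin{thebibliography}{99}\small
\bibitem[Biau et~al.(2008)]{bdl08} G. Biau, L. Devroye and G. Lugosi. Consistency of random forests and other averaging classifiers. \emph{JMLR} 9, 2008.
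\bibitem[Breiman et~al.(1984)]{bfos84} L. Breiman, J. Friedman, R. Olshen and C. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.
\bibitem[Cattaneo et~al.(2022)]{ckt22} M. Cattaneo, J. Klusowski and P. Tian. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.
\bibitem[Chi et~al.(2022)]{cvfl22} C.-M. Chi, P. Vossler, Y. Fan and J. Lv. Asymptotic properties of high-dimensional random forests. \emph{Ann. Statist.} 50, 2022.
\bibitem[Cover and Hart(1967)]{ch67} T. Cover and P. Hart. Nearest neighbor pattern classification. \emph{IEEE Trans. Inf. Theory} 13, 1967.
\bibitem[Devroye and Lugosi(2001)]{dl01} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[Finner(1992)]{f92} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1992.
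\bibitem[Kahane(1974)]{k74} J.-P. Kahane. Sur l'irr\'egularit\'e locale du mouvement brownien. \emph{C. R. Acad. Sci. Paris} 278, 1974.
\bibitem[Kearns and Mansour(1999)]{km99} M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. \emph{JCSS} 58, 1999.
\bibitem[Klusowski and Tian(2024)]{kt24} J. Klusowski and P. Tian. Large scale prediction with decision trees. \emph{JASA} 119, 2024.
\bibitem[Lugosi and Nobel(1996)]{ln96} G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. \emph{Ann. Statist.} 24, 1996.
\bibitem[Mallinar et~al.(2022)]{m22} N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran. Benign, tempered, or catastrophic: toward a refined taxonomy of overfitting. \emph{NeurIPS}, 2022.
\bibitem[Nock and Guillame-Bert(2022)]{ng22} R. Nock and M. Guillame-Bert. Generative trees: adversarial and copycat. \emph{ICML}, 2022. arXiv:2201.11205.
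\bibitem[Nock and Guillame-Bert(2024)]{ng24} R. Nock and M. Guillame-Bert. Generative forests. \emph{NeurIPS}, 2024.
\bibitem[Ram and Gray(2011)]{rg11} P. Ram and A. Gray. Density estimation trees. \emph{KDD}, 2011.
\bibitem[Scornet et~al.(2015)]{sbv15} E. Scornet, G. Biau and J.-P. Vert. Consistency of random forests. \emph{Ann. Statist.} 43, 2015.
\bibitem[Tan et~al.(2024)]{tkb24} Y. S. Tan, J. Klusowski and K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.
\bibitem[Vershynin(2018)]{v18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Watson et~al.(2023)]{wbkw23} D. Watson, K. Blesch, J. Kapar and M. Wright. Adversarial random forests for density estimation and generative modeling. \emph{AISTATS}, 2023.
\bibitem[Xu et~al.(2026)]{xct26} Z. Xu, Y. Cai and Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649.
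\end{thebibliography}

\newpage
\appendix
\renewcommand\thesection{\Roman{section}}
\begin{center}\Huge Appendix\end{center}

\noindent Lemmas stated only in the Appendix are lettered. Section \ref{app:crit} proves Lemma \ref{lem:crit}, Section \ref{app:tools} collects tools, and Sections \ref{app:shrink}--\ref{app:fail} prove the four Theorems in order.

\section{Appendix on proofs}

\subsection{Proof of Lemma \ref{lem:crit}}\label{app:crit}

Let $B(u)=\bayes(\pi)+\bayes'(\pi)(u-\pi)-\bayes(u)$. On $[0,1]$, $B(u)$ is within constant factors of $(u-\pi)^2$. This follows from Taylor's formula near $\pi$, and from convexity and boundedness elsewhere. The posteriors of the two children average to $\pi$, so $\sigma_{\bayes}$ is the average of $B$ over them. It is thus within constant factors of $(a-b)^2/q+(a-b)^2/(1-q)$, and hence of $\He(a,b)$. Finally, $\He\le\chi^2$. \qed

\subsection{Tools}\label{app:tools}

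Let $v(A)=m|A|$ and $\mu(A)=m\PP(A)$. Let $\omega(t)=\sup\{\PP(F):|F|\le t\}$, which tends to $0$ with $t$. The \emph{path} is the chain of nodes containing $\X$. For an integer $K$, $A(K)$ is the first node of the path with $v<K$, or the leaf if there is none. Probabilities are over the sample and $\X$. The \emph{light} child of a node is the one of smaller volume (the left one in a tie), and the other is \emph{heavy}. If an internal node $A$ has a child $S$ with $b=|S|/|A|$, the statistic of its split is
\begin{equation}\label{eq:gamma}
\Gamma(A)=\frac{(N(S)-bN(A))^2}{N(A)\,b(1-b)}.
\end{equation}
This equals $N(A)\chi^2$ and is the same for both children.

Boxes $B_1,\dots,B_n$ are \emph{separable} if they lie in distinct leaves of some tree. For example, disjoint nodes of a tree are separable. By deleting the splits with no box on one side, we can assume that the tree has exactly $n$ leaves. Cutting along the faces of the boxes then makes them leaves of a tree with at most $(2d+1)n$ leaves.

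We use two known facts.
\begin{itemize}
\item For a class of VC dimension $V$, $\E\sup|\PP_m-\PP|=O(\sqrt{V/m})$ \citep[Theorem 8.3.23]{v18}. Conditioning on the number of points shows that a Poisson process on $\mathbb{R}^d$ of total intensity $\rho$ satisfies
\begin{equation}\label{eq:box}
\E\sup_{S\text{ box}}|N(S)-\E N(S)|\le c_d\sqrt\rho .
\end{equation}
\item If events $E_j$ are functions of independent variables, and each variable is used by at most $r$ events, then $\Pr[\bigcap E_j]\le\prod\Pr[E_j]^{1/r}$ \citep{f92}.
\end{itemize}

\begin{alemma}[greedy choice]\label{lem:greedy}
Let $S$ be any slab of an internal node $A$. Put $u=N(A)|S|/|A|$ and $\gamma=\kappa\sqrt{\Gamma(A)}$. Then
\[|N(S)-u|\le2\gamma\sqrt u+\gamma^2+k.\]
If $k<N(S)<N(A)-k$, the last term can be replaced by $1$.
\end{alemma}
\begin{proof}
By symmetry, take a left slab, and write $N=N(A)$. For $k\le l\le N-k$, let $u_l$ be the value of $u$ for the candidate on the same feature that has $l$ examples on its left. Put $u_0=0$ and $u_N=N$. The chosen split maximises a standard criterion, so $|\sqrt l-\sqrt{u_l}|\le\gamma$ for all these $l$. Let $l^-$ be the largest of them below $N(S)$, or $0$ if there is none. Let $l^+$ be the smallest above $N(S)$, or $N$ if there is none. Then $u_{l^-}\le u\le u_{l^+}$, whence $l^-\le(\sqrt u+\gamma)^2$ and $l^+\ge u-2\gamma\sqrt u$. Both $l^\pm$ are within $k$ of $N(S)$, and within $1$ in the second case.
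\end{proof}

\begin{alemma}[deviations on trees]\label{lem:vc}
For any fixed set $E$ and any $n$,
\[\E\sup\sum_{\lambda}|\PP_m(\lambda\cap E)-\PP(\lambda\cap E)|=O\big(\sqrt{n\log(2d)/m}\big),\]
where the supremum is over trees with at most $n$ leaves and the constant is absolute.
\end{alemma}
\begin{proof}
The partition of $q\ge n$ points by a tree is determined by its shape, its features and the number of points in each leaf. Unions of leaves thus have at most $(8d)^n\binom{q+n}{n}\le(16edq/n)^n$ traces, so their VC dimension is $O(n\log(2d))$. Intersecting with $E$ does not increase it. The sum is at most twice the largest deviation over this class.
\end{proof}

Given a fixed finite partition of $\mathcal{X}$, trivial unless specified, let $E(\X)$ be the part containing $\X$. Say that $\X$ is \emph{$M$-regular} if every node $A$ of the path with $v(A)\ge2kM$ satisfies
\[N(A)\le Mv(A),\qquad \mu(A)\ge v(A)/M,\qquad N(A\cap E(\X))\ge v(A)/M.\]
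Such nodes have at least $2k$ examples and are internal. So if $\X$ is $M$-regular, then $v(A(K))<K$ for all $K\ge2kM$.

\begin{alemma}[regular paths]\label{lem:reg}
The probability that $\X$ is $M$-regular tends to $1$ as $M\to\infty$, uniformly in $m$ and $k$.
\end{alemma}
\begin{proof}
For each condition, the maximal nodes violating it are disjoint. For the first condition their total volume is at most $1/M$. For the second their total $\PP$-mass is at most $1/M$. For the third and a given part $E$, they number at most $m/M$, and their intersections with $E$ have total $\PP_m$-mass at most $1/M$. By Lemma \ref{lem:vc}, the expected $\PP$-mass of these intersections is $O_d(M^{-1/2})$.
\end{proof}

Nodes depend on the sample in a complicated way. The next Lemma lets us treat most of them as sub-boxes of boxes fixed in advance. For a box $C$, let $f_{C,i}$ be obtained by averaging $f$ over $x_i\in C_i$. Given $p$, call $C$ \emph{flat along $i$} if $m\int_C|f-f_{C,i}|\le p/(2d)$. In that case, the Poisson processes on $C$ with intensity $mf$ and with the \emph{flattened} intensity $mf_{C,i}$ are within $p/(2d)$ in total variation.

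\begin{alemma}[hulls]\label{lem:hull}
For every $\varepsilon>0$ there are an integer $H$ and $p\in(0,1)$, depending only on $d$ and $\varepsilon$, such that for every fixed $K\ge1$ there is $\delta>0$ with the following property. Suppose that each box $C$ with $v(C),\mu(C)\le HK$ is given an event $\Bad(C)$, determined by the points in $C$, whose probability under the Poisson process of intensity $mf$ is at most $p$. Then, with probability $1-o(1)$, in every separable family of boxes with $v\ge K$, all but at most $\varepsilon m/K$ of the boxes $B$ have a \textbf{hull}. This is a box $C\supseteq B$ such that:
\begin{itemize}
\item $v(C)\le HK$, $\mu(C)\le HK$, and $\Bad(C)$ does not occur;
\item $C$ is flat along every $i$ for which $w_i(B)\le\delta$.
\end{itemize}
\end{alemma}
\noindent Note that $B\subseteq C$ and $v(C)\le Hv(B)$ imply $w_i(C)\le Hw_i(B)$ for all $i$.
\begin{proof}
Let $n=\lceil m/K\rceil$, with $m\ge K$. The family has at most $n$ boxes, each of volume at least $1/n$. Take a tree with one box in each leaf. We enlarge each node $A$ to a box $A^+$ whose volume is a multiple of $1/(3n)$, starting with $\mathcal{X}^+=\mathcal{X}$. Slice $A^+$ along the feature tested at $A$ into slices of volume $1/(3n)$, and let $O_A$ be the slice containing the threshold. The enlarged left child consists of $O_A$ and the slices before it. The enlarged right child consists of $O_A$ and the slices after it. The enlarged leaves will be the hulls.

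\emph{Counting.} The integers $3n|\lambda^+|$ sum to at most $4n$. With the shape and the features of the tree, they determine the enlarged leaves. So at most $16^n4^nd^n=(64d)^n$ families of enlarged leaves can arise.

\emph{Overlap.} Suppose that $O_A$ meets $O_{A'}$, where $A'$ is a strict descendant of $A$ testing the same feature. The slice $O_{A'}$ is at least as thick as $O_A$. The child of $A'$ between the two thresholds therefore has volume at most $2/(3n)$, which is impossible since it contains a box of the family. A point thus lies in at most $d$ slices $O_A$ along any branch, and hence in at most $2^d$ enlarged leaves.

\emph{Size.} Summing over the enlarged leaves gives $\sum(v(C)+\mu(C))\le2^{d+1}m$. If $H\ge3\cdot2^{d+1}/\varepsilon$, at most $\varepsilon m/(3K)$ of them have $v(C)$ or $\mu(C)$ above $HK$. Discard these.

\emph{Flatness.} Let $\phi$ be continuous on $[0,1]^d$. For each $i$, the sum of $\int_C|f-f_{C,i}|$ over the enlarged leaves with $w_i(C)\le H\delta$ is at most
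\[2^{d+1}\|f-\phi\|_1+2^d\sup_{\|x-y\|\le H\delta}|\phi(x)-\phi(y)|.\]
Choose $\phi$ and then $\delta$ to make this at most $\varepsilon p/(6d^2K)$. Then flatness fails for at most $\varepsilon m/(3K)$ boxes.

\emph{Bad events.} Apply Finner's inequality, with $r=2^d$, to the restrictions of the Poisson process to the atoms generated by a family of enlarged leaves. By a union bound over families and subfamilies, some family has more than $\varepsilon m/(3K)\ge\varepsilon n/6$ bad boxes with probability at most $(128d)^np^{\varepsilon n/(6\cdot2^d)}$. For $p$ small, this is at most $2^{-n}$. The sample is the Poisson process conditioned on having $m$ points, which costs a factor $O(\sqrt m)$.
\end{proof}

Now consider a Poisson process on $\mathbb{R}\times Y$, where $Y$ is a box of dimension $d-1$. Its intensity is the product of Lebesgue measure and a measure $\nu$ with $\nu(Y)\le\rho$. A point $t$ is \emph{$z$-slow} in an interval $I_0$ if
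\[\big|N(I\times Y')-|I|\,\nu(Y')\big|\le z\sqrt{\rho|I|}\]
for every interval $I\subseteq I_0$ whose closure contains $t$ and every box $Y'\subseteq Y$. Let $z_0=32c_d$. The unit block $(0,1]$ is a \emph{$\zeta$-trap} if:
\begin{itemize}
\item[(a)] some $t\in(\frac18,\frac38]$ is $z_0$-slow in $(0,\frac12]$;
\item[(b)] $N((\frac12,1]\times Y')\ge\frac12(1+\zeta/\sqrt\rho)\,\nu(Y')-z_0\sqrt\rho$ for every box $Y'\subseteq Y$.
\end{itemize}
The definition extends to other unit blocks by translation.

\begin{alemma}[slow points and traps]\label{lem:slow}
(i) Let $J\subseteq I_0$ be an interval with $|J|\ge\eta|I_0|$, and let $z\ge z_0$. With probability at least $1-z_0/(3z\sqrt\eta)$, $J$ contains a point that is $z$-slow in $I_0$.

(ii) If $\rho\ge\zeta^2$, a unit block is a $\zeta$-trap with probability at least $e^{-\zeta^2}/8$.
\end{alemma}
\begin{proof}
(i) Cut $J$ into four equal intervals, keep the middle two, and repeat in each. This gives an infinite binary tree of intervals. Call an interval $D$ \emph{rough} if the count of some box in $D\times Y$ deviates from its mean by more than $(z/4)\sqrt{\rho|D|}$. By \eqref{eq:box}, this has probability at most $q=4c_d/z\le1/8$. If every infinite branch has a rough interval, then by K\"onig's lemma the first rough intervals are the leaves of a finite full binary tree. They are disjoint, so this event has probability at most $\sum_{l\ge1}4^{l-1}q^l\le2q$.

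Otherwise, let $t$ be the limit of a branch $J=D_0\supset D_1\supset\cdots$ with no rough interval. It is at distance at least $|D_l|/4$ from both ends of each $D_l$. Let $I$ have $t$ in its closure. If $I\subseteq J$, the last $D_l$ containing $I$ has $|D_l|\le16|I|$, which gives the required bound. If not, then $|I|\ge\eta|I_0|/4$. By \eqref{eq:box} on $I_0\times Y$, the bound holds for all such $I$ except with probability $2c_d/(z\sqrt\eta)$. The total failure probability is at most $10c_d/(z\sqrt\eta)$.

(ii) Events (a) and (b) are independent, and (a) has probability at least $1/2$ by (i). Multiply the intensity on $(\frac12,1]\times Y$ by $1+\zeta/\sqrt\rho\le2$. Under the new law, (b) has probability at least $1/2$ by \eqref{eq:box}. The likelihood ratio has second moment $\exp(\zeta^2\nu(Y)/(2\rho))\le e^{\zeta^2}$. By Cauchy--Schwarz, (b) has probability at least $e^{-\zeta^2}/4$ under the original law.
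\end{proof}

\subsection{Proof of Theorem \ref{th:shrink}}\label{app:shrink}

We prove the stronger statement
\begin{equation}\label{eq:strong}
\diam A(K)\to0\text{ in probability, for every fixed }K.
\end{equation}
It suffices to show that every sequence of sample sizes has a subsequence along which \eqref{eq:strong} holds. Along a given sequence, call an integer $K$ \emph{$\theta$-stable} if, for all integers $K'$ and all $\delta>0$,
\begin{equation}\label{eq:stable}
\limsup_m\Pr\big[\exists i:\ w_i(A(K'))\ge\delta\text{ and }w_i(A(K))\le w_i(A(K'))/2\big]\le\theta.
\end{equation}

\begin{alemma}\label{lem:stable}
Every sequence has a subsequence along which, for each $\theta>0$, all large enough $K$ are $\theta$-stable.
\end{alemma}
\begin{proof}
By compactness, the array $(w_i(A(K)))_{i,K}$ converges in law along a subsequence. The limit $(w_{i,K})$ is nondecreasing in $K$, with supremum $w_{i,\infty}$. The event in \eqref{eq:stable} is closed, so the $\limsup$ is at most $\Pr[\exists i:\ w_{i,\infty}>0,\ w_{i,K}\le w_{i,\infty}/2]$. This tends to $0$ as $K\to\infty$.
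\end{proof}

\paragraph{Step 1: the path does not skip many sizes}

\begin{alemma}\label{lem:jump}
For every $\theta>0$ there are integers $M,R$, depending on $f,d,\kappa,\theta$ but not on $k$, with the following property. For every $\theta$-stable $K\ge2kM$, with probability at least $1-O(d\theta)-o(1)$, $\X$ is $M$-regular and $K\le v(A(RK))<RK$.
\end{alemma}
\begin{proof}
Choose $M\ge1/\theta$ so that $\X$ is $M$-regular with probability at least $1-\theta$. Choose $\varepsilon\le1/2$ with $\omega(\varepsilon)\le\theta$, and take $H,p$ from Lemma \ref{lem:hull}. We then choose integers $\zeta,T,Q,D$ in this order, each large in terms of the previous constants only, and put $R=2D^D$.

Call a node \emph{large} if it and all its ancestors satisfy $v\ge RK$ and $v/M\le N\le Mv$. Large nodes are internal. If $m\ge RK$, $\X$ is regular and $v(A(RK))<K$, then $\X$ lies in the union $F$ of the light children with $v<K$ of large nodes. We bound $\Pr[\X\in F]$.

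\emph{Runs.} The children with $v<RK$ of large nodes are disjoint. So for some $j\in\{K,KD,\dots,KD^{D-1}\}$, those with $j<v\le Dj$ have total volume at most $1/D$, and hence number at most $m/(Dj)$. At most $m/(Dj)$ nodes of the tree have two children with $v>Dj$. In all, at most $2m/(Dj)$ large nodes have a light child with $v>j$.

Give a large node the class $\lfloor\log_{1+\varepsilon}(v/(RK))\rfloor$. Link a large node to its heavy child if that child is large and of the same class, and the light child has $v\le j$. The resulting chains are the \emph{runs}. A run starts either at a maximal node of its class, or at a node whose sibling is light with $v>j$. The maximal nodes of one class are disjoint. The number of runs is therefore at most
\[\frac{2m}{\varepsilon RK}+\frac{2m}{Dj}\le\frac{4m}{\varepsilon Dj}.\]

\emph{Windows.} Let a run go from $A^0$ to $A^1$, so that $|A^0|\le(1+\varepsilon)|A^1|$. Each of the $2d$ faces sweeps an interval between its positions in $A^0$ and in $A^1$. Put $L=Qj$. For a face along feature $i$, cut this interval into intervals $W$ with $v(W\times A^0_{-i})=L$, and a shorter remainder. Call $B=W\times A^0_{-i}$ a \emph{window} and $B^\circ=W\times A^1_{-i}$ its \emph{core}.

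The set $A^0\setminus A^1$ consists of light children with $v\le j$, and contains no large node. So for each of the $2d$ faces, the windows of all runs form a separable family: replace the splits of each run by cuts along the faces of $A^1$ and between the windows. This family has at most $m/L$ members.

The part of $F$ outside all windows lies in the remainders and in light children, with $v<K$, of last nodes of runs. Its volume is at most $4(2d+1)Q/(\varepsilon D)\le\varepsilon$.

\emph{Bad events.} Consider the left face along $i$. Right faces are treated by reflection. For a box $C$ flat along $i$, with $v(C),\mu(C)\le HL$, rescale feature $i$ so that $C_i$ consists of $T$ unit blocks. Take $T$ to be a multiple of $2H$ and form $2H$ equal groups of consecutive blocks. The flattened intensity has the form required in Lemma \ref{lem:slow}, with
\[\rho=HL/T\ge Qk/T.\]
Let $\Bad(C)$ be the event that some group contains no $\zeta$-trap, and let it be empty if $C$ is not flat along $i$. Its probability is at most $p/2+2H(1-e^{-\zeta^2}/8)^{T/(2H)}\le p$. Apply Lemma \ref{lem:hull} at size $L$, for each face and each of the $D$ possible values of $j$. Let $\delta$ be the smallest value it provides.

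For each face, we discard the following sets.
\begin{itemize}
\item The sets $B\setminus B^\circ$ and the windows without a hull. Each of these two unions has volume at most $\varepsilon$.
\item The cores with $\mu(B^\circ)<L/M$. Their total $\PP$-mass is at most $1/M$.
\item The cores of windows with $w_i(B)>\delta$. Here $w_i(A^0)>\delta$ and $v(A^0)<L/\delta\le K'=\lceil QRK/\delta\rceil$. If $\X$ is in such a core, it leaves the run through a light child cut along $i$. The event in \eqref{eq:stable} then occurs.
\end{itemize}
Altogether, $\X$ is in a discarded set with probability $O(d\theta)+o(1)$. It remains to show that \emph{no window is left}.

\emph{A run cannot cross a trap.} Suppose that $B$ has a hull $C$, that $w_i(B)\le\delta$, and that $\mu(B^\circ)\ge L/M$. In block units $T/H\le|W|\le T$, so $W$ contains a whole group and hence a trap. Translate this trap to $(0,1]$ and let $t$ be its slow point. Since the face sweeps $W$, some node $A$ of the run has a light child $(\alpha,\alpha+u_0]\times Y'$ with $v\le j$, where $t\in[\alpha,\alpha+u_0]$ and $A^1_{-i}\subseteq Y'\subseteq A^0_{-i}$. As $v(W\times Y')\ge L/2$, we have $u_0\le2T/Q\le1/8$. So $(\alpha,\alpha+u_0]\subseteq(0,\frac12]$.

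Let $r=\nu(Y')$ be the local number of examples expected per unit length, and let $\bar r=N(A)/w_i(A)$ be the average number in $A$. Flatness and $\mu(B^\circ)\ge L/M$ give $(L/M-1)/T\le r\le\rho$. Since $A$ is large, $L/(2MT)\le\bar r\le MHL/T$. Thus
\[r,\bar r\in[\rho/(2MH),\,M\rho].\]
Put $\Delta=|r-\bar r|/\sqrt\rho$ and $n(u)=N((\alpha,\alpha+u]\times Y')$. In the rest of this proof, $O(\cdot)$ hides constants depending only on $d,\kappa,M,H$. By slowness and \eqref{eq:gamma},
\[\sqrt{\Gamma(A)}\le\frac{\sqrt2\,|n(u_0)-\bar ru_0|}{\sqrt{\bar ru_0}}=O(1+\Delta\sqrt{u_0}),\]
which is also $O(\sqrt\rho)$. Let $u_1=\frac12-\alpha\ge\frac18$ and $u_2=1-\alpha$. The definition of a trap gives
\begin{equation}\label{eq:trap}
|n(u_1)-ru_1|\le z_0\sqrt\rho,\qquad n(u_2)-ru_2\ge\Big(\frac{\zeta}{4MH}-2z_0\Big)\sqrt\rho.
\end{equation}
For $Q$ large, $\rho/k$ is large, so $n(u_2)\ge n(u_1)>k$. Lemma \ref{lem:greedy} gives $n(u_2)=O(\rho)$, whereas $N(A)\ge Dj/M$. So for $D$ large, $n(u_2)<N(A)-k$. The second form of Lemma \ref{lem:greedy} now gives
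\begin{equation}\label{eq:lin}
|n(u)-\bar ru|=O\big(\sqrt\rho\,(1+\Delta\sqrt{u_0})\big)\qquad\text{for }u=u_1,u_2.
\end{equation}
Comparing \eqref{eq:trap} and \eqref{eq:lin} at $u_1$ yields $\Delta=O(1+\Delta\sqrt{u_0})$. Since $u_0\le2T/Q$ is small, $\Delta=O(1)$. Then \eqref{eq:lin} at $u_2$ yields $|n(u_2)-ru_2|=O(\sqrt\rho)$. For $\zeta$ large, this contradicts \eqref{eq:trap}.
\end{proof}

\paragraph{Step 2: the path meets quiet nodes} Call an internal node \emph{$z$-quiet} if $\Gamma\le z$. We now work along the subsequence of Lemma \ref{lem:stable}.

\begin{alemma}\label{lem:quiet}
For every $\theta>0$ there are $z$ and an integer $R'$ with the following property. For every large enough $K$, with probability at least $1-O(d\theta)-o(1)$, the path has a $z$-quiet node with $K\le v<R'K$.
\end{alemma}
\begin{proof}
Take $M,R$ from Lemma \ref{lem:jump}, and let $K\ge2kM$ be large enough that all integers from $K$ on are $\theta$-stable. Put $K^*=2^dK$, $R'=2^dR$ and $B=A(RK^*)$. Choose $\varepsilon\le1/4$ with $\omega((4d+R)\varepsilon)\le\theta$.

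Apply Lemma \ref{lem:hull} at size $K^*$ to the nodes $B$ with $K^*\le v(B)<RK^*$, as $\X$ varies. For a box $C$ flat along $i$, use the flattened intensity with $\rho=HK^*/w_i(C)$, and cut $C_i$ into $\lceil2H/\varepsilon\rceil$ equal intervals. Let $\Bad(C)$ be the event that, for some such $i$, one of these intervals has no point that is $z_1$-slow in $C_i$. By Lemma \ref{lem:slow}, this has probability at most $p$ for some $z_1$ independent of $K$.

With probability at least $1-O(d\theta)-o(1)$, all of the following hold:
\begin{itemize}
\item $\X$ is $M$-regular, $K^*\le v(B)<RK^*$, and $B$ has a hull $C$;
\item for each $i$, $\X_i$ is at distance more than $2\varepsilon w_i(B)$ from both ends of $B_i$;
\item each feature is either \emph{thin}, meaning $w_i(B)<\delta$, or satisfies $w_i(A(K))>w_i(B)/2$.
\end{itemize}
For each thin feature, mark two slow points in $B_i$, one within $\varepsilon w_i(B)$ of each end. Follow the path from $B$ to $A(K)$. As long as no split removes an interval whose closure contains a marked point of its feature, every side keeps at least half its length in $B$, so $v\ge K$. Since $v(A(K))<K$, such a split occurs. Let $A$ be the first node where it does. Then $K\le v(A)<R'K$.

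Let $S$ be the removed slab, $i$ its feature, and $b=|S|/|A|$. The side that is kept reaches from $\X_i$ to the other marked point, so $1-b\ge\varepsilon$. The flattened mean of $N(S)$ is $b$ times that of $N(A)$. Slowness applies to both $S$ and $A$, and gives $|N(S)-bN(A)|\le2z_1\sqrt{HK^*b}$. Since $N(A)\ge K/M$, \eqref{eq:gamma} gives $\Gamma(A)\le z=2^{d+2}z_1^2HM/\varepsilon$.
\end{proof}

\paragraph{Step 3: a wide side cannot survive many quiet nodes} Fix $K$, a feature $i$, and $\eta,\theta>0$. We show that $\Pr[w_i(A(K))\ge\eta]\le O(d\theta)+o(1)$, which proves \eqref{eq:strong}. Take $z,R'$ from Lemma \ref{lem:quiet}. By Lemma \ref{lem:greedy}, there is $C_1=C_1(z,\kappa,k)$ such that every slab $S$ of a $z$-quiet node $A$ satisfies
\begin{equation}\label{eq:quiet}
\big|N(S)-N(A)|S|/|A|\big|\le C_1\sqrt{N(A)}.
\end{equation}

\emph{Hidden bits.} Partition $(0,1]$ into equal intervals $Z=(t-\tau,t+\tau]$. Pair each point $y$ such that $y_i\in(t-\tau,t]$ with $y+\tau e_i$. Call a pair \emph{balanced} if its two values of $f$ are positive and within a factor $2$ of each other. Let $E_Z$ be the union of the balanced pairs of $Z$. The set outside all the $E_Z$ has $\PP$-mass at most $3\int|f(y+\tau e_i)-f(y)|\,\mathrm{d}y$, with $f$ extended by zero. This tends to $0$ with $\tau$. Choose $\tau$ so that this mass and $\omega(6\tau/\eta)$ are at most $\theta$. Choose $M$ so that $\X$ is $M$-regular with probability at least $1-\theta$, for the partition into the sets $E_Z$ and the rest.

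Fix $Z$. Let $\mathcal{F}$ be generated by $\X$ and by the sample in which each example of $E_Z$ is replaced by its pair. Given $\mathcal{F}$, each such example has a hidden bit, which says what member of its pair it is. These bits are independent, with probabilities in $[\frac13,\frac23]$.

\emph{The blind tree.} A node \emph{straddles} $Z$ if it has an example to the left of $Z$ and one to the right of $Z$ along feature $i$. Such a node contains both members of a pair of $Z$ or neither. Call a candidate split \emph{blind} if it tests another feature, or if the two examples defining its threshold are both left of $Z$ or both right of $Z$. The \emph{blind tree} is grown by the same greedy rule, but it splits only straddling nodes and considers only blind candidates. This tree is $\mathcal{F}$-measurable, and so are $N(A)$, $N(A\cap E_Z)$ and $\Gamma(A)$ at its internal nodes.

Neither child of a split that is not blind straddles $Z$. So if a node of the true tree straddles $Z$, all splits above it are blind. By induction from the root, the blind tree makes these same splits.

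\emph{Many quiet nodes.} Let $K_s=(2M^2R')^sK_0$ for $0\le s\le2n$, where $K_0\ge K$ and $n$ are large constants. By Lemma \ref{lem:quiet} and Markov's inequality, with probability at least $1-O(d\theta)-o(1)$:
\begin{itemize}
\item $\X$ is $M$-regular and belongs to some $E_Z$;
\item the path has a $z$-quiet node with $v\in[K_0,R'K_0)$, the first of which we call $A^*$;
\item it has a $z$-quiet node with $v\in[K_s,R'K_s)$ for at least $n$ of the values $1\le s\le2n$.
\end{itemize}
Suppose in addition that $w_i(A(K))\ge\eta$, so that $w_i(A^*)\ge\eta$. As $\X$ varies, the nodes $A^*$ are disjoint. So, outside a set of volume at most $6\tau/\eta$, $\X_i$ is at distance more than $3\tau$ from the ends of $A^*_i$. The slabs of $A^*$ on the two sides of $Z$ then each have at least a fraction $\tau$ of its volume. By \eqref{eq:quiet}, both contain examples when $K_0$ is large. Hence $A^*$ straddles $Z$.

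Let $\mathcal{A}_Z$ be the event that the three listed properties hold, $\X\in E_Z$, and $A^*$ straddles $Z$. It remains to bound $\sum_Z\Pr[\mathcal{A}_Z]$.

For each $s\ge1$, select on the path of $\X$ in the blind tree the first internal node, if any, with
\[v(A)\in[K_s,R'K_s),\quad\Gamma(A)\le z,\quad N(A)\le Mv(A),\quad N(A\cap E_Z)\ge v(A)/M.\]
The selection is $\mathcal{F}$-measurable. On $\mathcal{A}_Z$, at least $n$ nodes are selected, and they are strict ancestors of $A^*$, hence $z$-quiet in the true tree. Whenever $n$ nodes are selected, let $A^{1}\subset\dots\subset A^{n}$ be the $n$ smallest, and let $A^0=\emptyset$. Their numbers $h_l$ of hidden bits satisfy $h_l\ge K_0/M$, $h_l\ge2h_{l-1}$ and $N(A^l)\le M^2h_l$.

Inequality \eqref{eq:quiet} for the slab $S=A^l\cap\{x_i\le t\}$ requires $N(S)$ to lie in an $\mathcal{F}$-measurable interval of length at most $2C_1M\sqrt{h_l}$. Condition on $\mathcal{F}$ and on the bits in $A^{l-1}$, which decide this requirement for all smaller $l$. Then $N(S)$ is a constant plus a sum of independent Bernoulli variables of total variance at least $h_l/9$. By the Berry--Esseen theorem, for $K_0$ large, the requirement has conditional probability at most $1-q$, where $q>0$ depends only on $C_1M$. Thus $\Pr[\mathcal{A}_Z]\le(1-q)^n$. There are $1/(2\tau)$ intervals $Z$, so the sum is at most $\theta$ for $n$ large. \qed

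\subsection{Proof of Theorem \ref{th:temper}}\label{app:temper}

Write $\G=\G_{m,k}$. Let $\Lambda$ be the partition into leaves, and $\Pi(K)$ the partition into the nodes $A(K)$. For a partition $\Pi$, let $f_\Pi$ be the average of $f$ on each cell. For $\phi$ continuous on $[0,1]^d$, separating the cells by diameter gives
\[
\tfrac12\|f-f_\Pi\|_1=\int(f-f_\Pi)_+\le\PP(\text{cells with }\diam>\eta)+2\|f-\phi\|_1+\sup_{\|x-y\|\le\eta}|\phi(x)-\phi(y)|.
\]
By \eqref{eq:strong}, for every fixed $K$,
\begin{equation}\label{eq:approx}
\E\|f-f_\Lambda\|_1\to0\qquad\text{and}\qquad\E\|f-f_{\Pi(K)}\|_1\to0.
\end{equation}

\paragraph{Upper bounds} We have $\|g-f_\Lambda\|_1=\sum_\lambda|\PP_m(\lambda)-\PP(\lambda)|$, and there are at most $m/k$ leaves. Lemma \ref{lem:vc} and \eqref{eq:approx} give the first upper bound.

Let $t\ge1$. No leaf is empty, so at most $m/t$ leaves satisfy $\PP(\lambda)>t\PP_m(\lambda)$. They are leaves of a tree with at most $(2d+1)m/t$ leaves, and $\int(f_\Lambda-tg)_+$ is at most the sum of $|\PP-\PP_m|$ over them. Lemma \ref{lem:vc} and \eqref{eq:approx} give
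\begin{equation}\label{eq:cover}
\limsup_m\E\int(f-tg)_+=O\big(\sqrt{d\log(2d)/t}\big).
\end{equation}
Now $1-\TV(\PP,\G)=\int\min(f,g)\ge(1-\int(f-tg)_+)/t$. Taking $t$ to be a large multiple of $d\log(2d)$ gives the second upper bound. Also, $\PP(F_m)\le t\G(F_m)+\int(f-tg)_+$, so \eqref{eq:cover} gives the implication from left to right in \eqref{eq:contig}.

\paragraph{Typical nodes} By \eqref{eq:strong}, every $K$ is $\theta$-stable along the full sequence, for every $\theta$. Given $\theta$, take $M,R$ from Lemma \ref{lem:jump}. Take $H,p$ from Lemma \ref{lem:hull} for an $\varepsilon$ with $\omega(R\varepsilon)\le\theta$. None of these depends on $k$. Let $K\ge2kM$. Given bad events as in Lemma \ref{lem:hull}, call $B\in\Pi(RK)$ \emph{typical} if
\[K\le v(B)<RK,\qquad v(B)/M\le N(B)\le Mv(B),\qquad\mu(B)\ge v(B)/M,\]
and $B$ has a hull that is flat along every feature. Let $U$ be the union of the typical nodes. Lemmas \ref{lem:hull} and \ref{lem:jump} and \eqref{eq:strong} give $\liminf_m\E\,\PP(U)\ge1-O(d\theta)$.

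\paragraph{Lower bound} Fix $\theta$ so that this $\liminf$ is at least $1/2$. Let $K=Qk$. If $C$ is flat along feature $1$, rescale $C_1$ to $T$ unit blocks in $6H$ equal groups, and put $\rho=HK/T$ and $\zeta=4MH(2z_0+1)$. Let $\Bad(C)$ be the event that some group has no $\zeta$-trap. As before, it has probability at most $p$ when $T$ and then $Q$ are large constants, independent of $k$.

Let $B$ be typical. The middle third of $B_1$ contains a trap, and $\nu(B_{-1})\ge\rho/(2MH)$. By (a) and (b), $B$ has at least $\sqrt\rho$ more examples in the second half of the trap than in its first half.

Suppose that $\Gamma(B)\le1$. Consider the three left slabs of $B$ that end at the start, the middle and the end of the trap. Since $N(B)\ge Qk/M$ with $Q$ large, Lemma \ref{lem:greedy} shows that each of them, and each complement, has more than $k$ examples. Apply the second form of the Lemma to the three slabs and take the second difference of their counts. This gives
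\[\sqrt\rho\le4\big(2\kappa\sqrt{\Gamma(B)N(B)}+\kappa^2+1\big).\]
Here $N(B)\le MRK$, and $\rho=HK/T$ is large. So in all cases $\Gamma(B)\ge c_1$, for some $c_1\in(0,1]$ independent of $k$.

Let $S$ be the light child of $B$ and $b=|S|/|B|$. We claim that $|N(S)-bN(B)|\ge\sqrt{c_1k}/2$. This follows from \eqref{eq:gamma} if $bN(B)\ge k/2$, and from $N(S)\ge k$ otherwise. For any constant $\beta$,
\[N(S)-bN(B)=(1-b)\,m\int_S(g-\beta)-b\,m\int_{B\setminus S}(g-\beta).\]
Hence $m\int_B|g-f_{\Pi(RK)}|\ge\sqrt{c_1k}/2$. Since $\mu(B)\le HK$, there are at least $m\PP(U)/(HK)$ typical nodes. Therefore
\[\|g-f_{\Pi(RK)}\|_1\ge\frac{\sqrt{c_1}\,\PP(U)}{2HQ\sqrt k},\]
and \eqref{eq:approx} gives the lower bound.

\paragraph{No memorisation} Now let $\theta$ be arbitrary. The set $U$ is a union of at most $m/K$ disjoint nodes, and $\G(U)=\PP_m(U)$. By Lemma \ref{lem:vc}, we can choose $K$ so that $\E|\G(U)-\PP(U)|\le\theta$. Let $\Bad(C)$ be the event that, along some flat feature $i$, two points of $C$ are within $\eta w_i(C)$ of each other. Its probability is at most $p/2+d\eta(HK)^2$, which is at most $p$ for $\eta$ small.

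Let $\lambda$ be a leaf in a typical node $B$. Each side of $\lambda$ is either a whole side of $B$, or ends at a midpoint between consecutive examples of a node within $B$. In the second case, the examples of $\lambda$ are at distance at least $\eta w_i(B)/2$ from that end. So $|\lambda|\ge(\eta/2)^d|B|$. It follows that $g\le tf_{\Pi(RK)}$ on $U$, with $t=M^2(2/\eta)^d$. Thus
\[\G(F_m)\le\G(\mathcal{X}\setminus U)+t\,\PP(F_m)+t\,\|f-f_{\Pi(RK)}\|_1.\]
If $\PP(F_m)\to0$ in probability, then $\limsup_m\E\,\G(F_m)=O(d\theta)$. As $\theta$ is arbitrary, \eqref{eq:contig} follows. \qed

\subsection{Proof of Theorem \ref{th:cons}}

(i) Since $s_m\to\infty$, \eqref{eq:approx} gives $\E\|f-f_\Lambda\|_1\to0$. The tree has at most $s_m$ leaves, so $\E\|g-f_\Lambda\|_1=O(\sqrt{s_m\log(2d)/m})\to0$ by Lemma \ref{lem:vc}. The claim on mixtures follows from the convexity of $\TV$.

(ii) Given $n$ densities and $m$ fresh examples, the minimum distance rule has expected error at most three times that of the best density, plus $O(\sqrt{\log(2n)/m})$. This is \citet[Theorem 6.3]{dl01} combined with Hoeffding's inequality. By Theorem \ref{th:temper}, $\limsup_m\E\,\TV(\PP,\G)\le3C\sqrt{\log(2d)/k}$ for every power of two $k$. Let $k\to\infty$. \qed

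\subsection{Proof of Theorem \ref{th:fail}}\label{app:fail}

We take $f(x)=\varphi(x_1)\psi(x_2,x_3)$, where $\psi=1+(x_2-\frac12)(x_3-\frac12)$ has uniform marginals and $\frac12\le\varphi\le\frac32$. It suffices to find a subsequence along which, with probability $1-o(1)$, every plane $\{x_1=\text{const}\}$ meets $O(1)$ leaves. Indeed, $g$ is then constant on a rectangle of area $\Omega(1)$ in each such plane, and on such a rectangle $\psi$ is at $L_1$ distance $\Omega(1)$ from the constants. If $k_m/m\not\to0$, the whole tree has $O(1)$ leaves along a subsequence, and $\varphi=1$ works.

Otherwise, let $n_m=\lfloor m/(8k_m)\rfloor\to\infty$ and $\varepsilon_m=\max\{(\log m/k_m)^{1/4},n_m^{-1/2}\}\to0$. Note that $\varepsilon_mn_m\to\infty$. Choose an infinite set $\mathcal{M}$ of sample sizes so sparse that $\sum_{m\in\mathcal{M}}\varepsilon_m\le1/2$ and, as $m\to\infty$ in $\mathcal{M}$,
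\[\sum_{m'\in\mathcal{M},\,m'>m}\varepsilon_{m'}=o(\varepsilon_m),\qquad\sum_{m'\in\mathcal{M},\,m'<m}\varepsilon_{m'}n_{m'}=o(\varepsilon_mn_m).\]
Let $\xi$ be the sine wave of period $1$ and put $\varphi(x)=1+\sum_{m\in\mathcal{M}}\varepsilon_m\xi(n_mx)$.

Fix a large $m\in\mathcal{M}$ and drop the index. By Bernstein's inequality and a union bound over the boxes of a grid of step $1/m$, with probability $1-o(1)$ every box $S$ satisfies
\[|N(S)-\mu(S)|=O\big(\sqrt{\mu(S)\log m}+\log m\big).\]
Consider a node $A=I\times(0,1]^2$ with $|I|\ge4/n$. It has more than $2k$ examples, so it is split. Suppose that the split tests feature $2$ or $3$. Its light child $S$ then has $\mu(S)=\mu(A)|S|/|A|$ and $N(S)\ge k\gg\log m$, so $\Gamma(A)=O(\log m)$.

Now take the left slabs of $A$ along feature $1$ with thickness in $[1/n,3/n]$. They and their complements have more than $k$ examples. By Lemma \ref{lem:greedy}, their $\mu$-mass is a linear function of the thickness, up to an error $O(\sqrt{(m/n)\log m})=O(\varepsilon^2m/n)$. Their right ends cover a full period $(l/n,(l+1)/n]$ with $l$ an integer. So the integrals of $\varphi$ over the two halves of this period differ by $O(\varepsilon^2/n)$. But the term of index $m$ in $\varphi$ contributes $\Omega(\varepsilon/n)$ to this difference, and all other terms together contribute $o(\varepsilon/n)$. This is a contradiction.

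Every such node is therefore split along feature $1$. So the domain is partitioned into nodes $I\times(0,1]^2$ with $|I|<4/n$. Each has $O(k)$ examples and hence $O(1)$ leaves. \qed

\end{document}
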